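\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bS}{\mathbf{S}}
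\newcommand{\bal}{{\boldsymbol\alpha}}
\newcommand{\bla}{{\boldsymbol\lambda}}
\newcommand{\bxi}{{\boldsymbol\xi}}
\newcommand{\bze}{{\boldsymbol\zeta}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\poly}{\mathrm{poly}}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\ip}{\langle}{\rangle}

\title{Sharp depth separation for piece-wise oscillatory functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Venturi, Jelassi, Ozuch and Bruna proved that the two-hidden-layer networks $\bx\mapsto\exp(i(\bal^T\bx+\bla^T\bx_+))$ on $\R^d$ require exponential width with one hidden layer, provided that a fixed fraction of the $\abs{\lambda_j}$ are of order at least $d^2$ and that the input follows a special heavy-tailed product measure. We determine the shallow width of these functions for all weights and for a large class of product measures. Up to an additive $O(\log d)$, its logarithm is comparable to the entropy-like quantity $H=\sum_jp_j\log(1+1/p_j)$, where $p_j=\min(1,\lambda_j^2)$. This gives a necessary and sufficient condition for depth separation. The lower bounds allow arbitrary activations and weights.

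For measures such as the Gaussian and the uniform measure on the cube we also obtain exact asymptotics. If $\norm{\bla}_\infty\to0$ and $H\gg\log d$, the logarithm of the width is $(\Delta+o(1))H$, where $\Delta$ is the squared distance of the ReLU from the affine functions. If $\lambda_j=s/\sqrt d$, the best squared error at any width $d^k\ll N\ll d^{k+1}$ converges to the probability that a Poisson variable of mean $\Delta s^2$ exceeds $k$.
\end{abstract}

\noindent\textbf{Keywords:} Neural networks, Depth separation, Ridge functions

\section{Introduction}

A depth separation exhibits functions which small networks with two hidden layers can approximate, and which shallow (one-hidden-layer) networks can approximate only with very many units. The first high-dimensional examples were essentially radial \citep{eldan,daniely}. \citet{venturi} obtained a separation for the piece-wise oscillatory functions
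\begin{equation}\label{eq:f}
f_{\bal,\bla}:\bx\in\R^d\mapsto\exp\big(i(\bal^T\bx+\bla^T\bx_+)\big),
\end{equation}
where $\bx_+$ is the entrywise ReLU (in their notation, $\bal=2\pi r\mathbf v$ and $\bla=2\pi r\bw$). Their main theorem bounds the squared error of every shallow network with $N$ units from below by $1-Nc^d\,\poly(d)$, with $c<1$. It requires the weights of the target to grow polynomially, a fixed fraction of the $\abs{\lambda_j}$ to be $\Omega(d^2)$, and the coordinates of the input to be independent with a heavy-tailed density $\psi^2$, where $\psi$ is band-limited and has small $L^1$ norm. They ask whether heavy tails are needed, and what happens if there are heavy tails without fast oscillations, or the reverse.

Separations under light tails have since been found for other targets. We consider a finer question: given the target \eqref{eq:f} and the measure, how many units are needed? The answer depends on $\bla$ through
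\begin{equation}\label{eq:H}
p_j=\min(1,\lambda_j^2),\qquad P=\sum_{j=1}^dp_j,\qquad H=\sum_{j=1}^dp_j\log\Big(1+\frac1{p_j}\Big).
\end{equation}
We prove the following results.
\begin{itemize}
\item In Section~\ref{sec:lb} we remove the three requirements above. If the marginal law has a density bounded below on one interval on each side of the origin, then the squared error is at least $1-N(d+1)e^{-\kappa P}$ for all $\bal$ and $\bla$, and any non-trivial accuracy requires width $e^{\Omega(H)}/\poly(d)$ (Theorem~\ref{thm:lb}). Frequencies $\abs{\lambda_j}=\Omega(1)$ thus suffice for an exponential separation.

\item In Section~\ref{sec:ub} we prove the matching upper bound $e^{O(H)}\poly(d)$, under a moment condition (Theorem~\ref{thm:ub}). Hence polynomial shallow width suffices if and only if $H=O(\log d)$. The criterion is the same for the uniform measure, the Gaussian measure and the heavy-tailed example of \citet{venturi}. This answers their questions for the family \eqref{eq:f}.

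\item In Section~\ref{sec:exact} we close the gap between the two bounds when the individual frequencies are small and the density is positive on an interval carrying all the mass. We find the exact leading constant of the log-width when the width is super-polynomial (Theorem~\ref{thm:sharp}), and the exact limit of the error when it is polynomial (Theorem~\ref{thm:poisson}). The second result extends to general outer activations, including the ReLU (Corollary~\ref{cor:link}).
\end{itemize}

\subsection{Related works}

The separations of \citet{daniely} on a product of spheres, of \citet{srv} for $O(1)$-Lipschitz targets in the unit ball, and of \citet{bortolotto} under the Gaussian measure restrict the weights of the shallow network. \citet{safran} allows arbitrary weights, for ReLU networks and a measure supported at exponential radius. \citet{dogariu} derive shallow width lower bounds from ranks of matricized Hermite coefficients.

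The closest work is that of \citet{zhu}. They construct a two-hidden-layer network which, under the uniform measure on a cube, needs exponentially many arbitrary ridge functions, and its Lipschitz constant has the smallest possible order. They also report related research notes on the ball and on radial targets under the Gaussian measure. Their proof for the cube maps a network to a matrix of low rank by integrating against derivatives of a test function, and compares the trace of this matrix with its Frobenius norm. The factors of the target are then split into a multiple of the test function and a remainder, and the target is designed so that the remainder is small. We use both of these steps in Section~\ref{sec:exact}, with a different matrix. The argument of Section~\ref{sec:lb} needs no small remainder, which is why it applies to every $\bla$ and to general marginals.

\citet{zhu} further determine, up to constants, the log-width of the worst Lipschitz function under the worst product measure. The lower bound there is a counting argument, and the upper bound discards terms according to a cost similar to the one in Section~\ref{sec:ub}. See \citet{hsu} for earlier bounds on the cube. Our two-sided bounds instead hold for each explicit target and each fixed measure. We know of no earlier depth separation in which the leading constant of the log-width, or the limiting error at every polynomial width scale, is identified. Our results do not contain the separations of \citet{srv} and \citet{zhu} for parity-type targets on unions of boxes.

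Several ideas that we use are classical. Sums of ridge functions satisfy many linear differential equations \citep{diaconis}, and bounding the dimension of a space of derivatives is the method of \citet{nisan}. \citet{cottier} combine Hankel ranks with low-rank approximation to bound the approximate coherent state rank in quantum optics. Completing a contraction to an isometry, as in Proposition~\ref{prop:tensor}, is the local filtering operation of entanglement theory \citep{bennett}. We also use the decomposition of \citet{hoeffding} and Maurey's sampling argument \citep{barron}. Finally, \citet{ghorbani} found a staircase of errors at the widths $d^k$ for random features. Theorem~\ref{thm:poisson} gives a staircase for networks in which all weights and activations are optimized.

\section{Preliminaries}

\subsection{Neural networks}

Let $\cF_{N,m}$ be the set of functions
\[
g(\bx)=\sum_{n=1}^N\sigma_n(\bA_n\bx),\qquad \bA_n\in\R^{m\times d},
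\]
where the $\sigma_n:\R^m\to\C$ are locally bounded Borel functions. The class $\cF_N=\cF_{N,1}$ consists of the shallow networks with $N$ units and arbitrary activations. Shallow \emph{ReLU networks} have units $c\,(\bw^T\bx+b)_+$ and shallow \emph{Fourier networks} have units $c\,e^{i\bw^T\bx}$, with $c\in\C$. We also use the larger class
\[
\cG_{N,m}=\{\bx\mapsto e^{i\bxi^T\bx}g(\bx):\ \bxi\in\R^d,\ g\in\cF_{N,m}\},\qquad \cG_N=\cG_{N,1}.
\]
It is stable under multiplication by plane waves and under affine substitutions, such as fixing some of the variables.

\subsection{Approximation error and width}

We fix a probability measure $\mu$ on $\R$. Norms $\norm{\cdot}$ and scalar products of functions are those of $L^2(\mu)$ or $L^2(\mu^{\otimes d})$. We set
\[
E_N(f)=\inf_{g\in\cF_N}\norm{f-g},\qquad N_\epsilon(f)=\min\{N\ge1:E_N(f)\le\epsilon\},
\]
and write $E_N^{\relu}$ and $N_\epsilon^{\relu}$ when only ReLU networks are allowed. Allowing all square-integrable ridge functions would not decrease $E_N$, since they are limits of bounded ones. As $\norm{f_{\bal,\bla}}=1$, the non-trivial accuracies are $\epsilon\in(0,1)$.

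\subsection{Measure assumptions}

Let $U=U(\mu)$ be the open set of points having a neighbourhood on which $\mu$ dominates a positive multiple of the Lebesgue measure. Each result specifies which of the following conditions it uses.
\begin{enumerate}
\item[(A1)] $U$ meets both $(-\infty,0)$ and $(0,\infty)$.
\item[(A2)] $\int(\abs x^{2+\gamma}+\abs x^{-\gamma})\,d\mu(x)<\infty$ for some $\gamma>0$.
\item[(A3)] $\mu$ has a density $\rho$, the set $U$ is an interval containing $0$, and $\mu(U)=1$.
\end{enumerate}
The Gaussian measure and the uniform measure on $[-1,1]$ satisfy all three. Every density $\psi^2$ of \citet{venturi} satisfies (A1), because band-limited functions are analytic. Their example $\frac32\mathrm{sinc}^4(\pi x)$ satisfies (A2) as well, but not (A3).

\subsection{Notation}

Logarithms are natural and $d\ge2$. Besides \eqref{eq:H}, we write
\[
\ell_j=\log(1+1/p_j),\qquad \ell(S)=\sum_{j\in S}\ell_j\quad(S\subseteq[d]),\qquad \Lambda=1+\norm{\bal}_2+\norm{\bla}_2 .
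\]
If $p_j=0$, then $\ell_j=\infty$ and $p_j\ell_j=p_j\ell_j^2=0$. By Jensen's inequality,
\begin{equation}\label{eq:PH}
P\log2\le H\le P\log(1+d/P).
\end{equation}
We denote by $\bx_A$ the coordinates of $\bx$ in $A\subseteq[d]$, and by $\norm\cdot_F$ the Frobenius norm. The constant $C$ depends only on $\mu$, and $C_\epsilon$ only on $\mu$ and $\epsilon$; both may change from line to line. In asymptotic statements $d\to\infty$, the measure $\mu$ is fixed, and $\bal$ and $\bla$ depend on $d$.

\section{Depth separation under general product measures}\label{sec:lb}

This section and the next two establish the following description of the shallow width.

\begin{theorem}[Informal]
At any fixed accuracy, $\log N_\epsilon(f_{\bal,\bla})$ lies between two constant multiples of $H$, up to an additive $O(\log d)$. For small frequencies and $H\gg\log d$, the two constants agree and are explicit. With two hidden layers, $O(d+\Lambda)$ ReLU units suffice.
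\end{theorem}

\subsection{The lower bound}

\begin{theorem}\label{thm:lb}
Assume (A1). There is $\kappa>0$, depending only on $\mu$, such that for all $d$, $N$ and $\bal,\bla\in\R^d$,
\begin{equation}\label{eq:lb1}
E_N(f_{\bal,\bla})^2\ge1-N(d+1)e^{-\kappa P},
\end{equation}
and, for every $\epsilon\in(0,1)$,
\begin{equation}\label{eq:lb2}
\log N_\epsilon(f_{\bal,\bla})\ge\tfrac\kappa2H-C_\epsilon\log d .
\end{equation}
Inequality \eqref{eq:lb1} also holds for approximation by $\cF_{N,m}$, with $\binom{d+m}m$ in place of $d+1$.
\end{theorem}

The hypotheses of \citet{venturi} imply (A1) and $P=\Omega(d)$, so \eqref{eq:lb1} contains their lower bound.

The proof rests on the fact that the derivatives of a shallow network span a space of small dimension, whatever the size of its weights. We need this in weak form.

\begin{lemma}\label{lem:rank}
Let $g\in\cG_{N,m}$, $A\subseteq[d]$ and $k\ge0$. The space of complex polynomials of degree at most $k$ in variables indexed by $A$ has a subspace $\mathcal Q$, of codimension at most $N\binom{k+m}m$, such that
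\[
\int_{\R^A}g(\bx)\,(Q(\partial)\Phi)(\bx_A)\,d\bx_A=0
\]
for all $Q\in\mathcal Q$, all $\Phi\in C_c^\infty(\R^A)$ and all $\bx_{A^c}$.
\end{lemma}

By contrast, a factor $e^{i\lambda x_+}$ with $\lambda\ne0$ is linearly independent of its derivative, and a product of $d$ such factors has $2^d$ independent derivatives. The next definition quantifies this independence.

\begin{definition}
Let $u\in L^2(\mu)$ have norm one. A \emph{probe} for $u$ with values $s\ge q\ge0$ is a map $J:L^2(\mu)\to\C^{2\times2}$ of the form
\[
(Jv)_{ab}=\int v(x)\,(L_a\chi_b)(x)\,dx,\qquad a,b\in\{0,1\},
\]
such that $\norm{Jv}_F\le\norm v$ for all $v$, and $Ju$ is diagonal with $\abs{(Ju)_{00}}^2=s$ and $\abs{(Ju)_{11}}^2=q$. Here $\chi_0,\chi_1\in C_c^\infty(U;\C)$, and $L_0,L_1$ are differential operators of order at most one with constant coefficients.
\end{definition}

A probe may retain only a small part of the norm of $u$, and the tensor product of $d$ probes then retains an exponentially small part. We avoid this loss by completing each probe to an isometry. The squared error then splits exactly into a sum over the sets of probed coordinates, and Lemma~\ref{lem:rank} applies to every term.

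\begin{proposition}\label{prop:tensor}
For $j\in[d]$, let $\mu_j$ be a probability measure on $\R$, and let $u_j\in L^2(\mu_j)$ have norm one and a probe with values $s_j\ge q_j$. Let $u(\bx)=\prod_ju_j(x_j)$ and $N'=N\binom{d+m}m$. Then, in $L^2(\bigotimes_j\mu_j)$, every $g\in\cG_{N,m}$ satisfies
\[
\norm{u-g}^2\ge1-N'\prod_{j=1}^d(1-q_j)\qquad\text{and}\qquad\norm{u-g}^2\ge\PP\big(W(\bS)\ge T\big)-N'e^{-T}
\]
for all $T\in\R$. Here $W(S)=\sum_{j\in S}\log(1+s_j/q_j)$, and the random set $\bS$ contains each $j$ independently with probability $q_j$.
\end{proposition}

To obtain Theorem~\ref{thm:lb}, we construct probes for $e^{i\lambda_jx_+}$ with values $\kappa$ and $\kappa p_j$. All proofs for this section are in Appendix~\ref{app:lb}.

\begin{remark}
Some condition like (A1) is necessary. If $\mu$ lives on one side of the origin, the target is a single plane wave. If $\mu$ has finite support, one ridge function interpolates any target.
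\end{remark}

\begin{remark}
A network of any depth with $m$ units in its first layer belongs to $\cF_{1,m}$. If $P=\Omega(d)$, then Theorem~\ref{thm:lb} remains exponential for $m\le cd$, with $c>0$ small enough. So exponentially many such deep networks must be summed to approximate the target.
\end{remark}

\begin{remark}
Complex values are not essential. As $\cF_N$ is stable under scalar multiples, \eqref{eq:lb1} says that $\abs{\ip{g,f}}^2\le N(d+1)e^{-\kappa P}\norm g^2$ on $\cF_N$, where $f=f_{\bal,\bla}$. The same bound holds for $\bar f$, and so for $\mathrm{Re}f$. Hence $E_N(\mathrm{Re}f)^2\ge\norm{\mathrm{Re}f}^2-N(d+1)e^{-\kappa P}$.
\end{remark}

Proposition~\ref{prop:tensor} has three further consequences.

\begin{corollary}\label{cor:ext}
\leavevmode
\begin{enumerate}
\item[(a)] If $\mu$ has a continuous even density and $\min_j\abs{\lambda_j}\to\infty$, then $E_N(f_{\bal,\bla})^2\ge1-N(\frac12+o(1))^d$.
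\item[(b)] Assume (A3), and let $u\in L^2(\mu)$ have norm one. Either $u(x)=ce^{zx}$ $\mu$-a.e.\ for some $c,z\in\C$, in which case $u^{\otimes d}$ is a single ridge function, or there is $q>0$ such that $E_N(u^{\otimes d})^2\ge1-N(d+1)(1-q)^d$ for all $N$ and $d$.
\item[(c)] Let $\mu$ be the standard Gaussian. Let $\bW\in\R^{d'\times d}$ satisfy $\varsigma^2\bI\preceq\bW\bW^T\preceq\bI$ with $\varsigma>0$, and let $\bb\in[-1,1]^{d'}$ and $\bla\in\R^{d'}$. Then $f(\bx)=\exp(i(\bal^T\bx+\bla^T(\bW\bx+\bb)_+))$ satisfies $E_N(f)^2\ge1-2N(d+1)e^{-\kappa'P}$, where $\kappa'>0$ depends only on $\varsigma$.
\end{enumerate}
\end{corollary}

\citet[Section~3.1]{venturi} suggest that their bound should extend to general first layers. Part (c) gives such an extension for well-conditioned layers and Gaussian inputs.

\begin{example}
For the density $\frac32\mathrm{sinc}^4(\pi x)$, $\bal=0$ and $\lambda_j=2\pi d^2$, \citet{venturi} obtain $N_{1/2}\ge1.3^d/(10^4d^3)$. Part (a) gives $N_{1/2}\ge(2-o(1))^d$, and Theorem~\ref{thm:lb} gives an exponential bound already for $\lambda_j=1$.
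\end{example}

\subsection{The upper bound}

With a second hidden layer, the target is easy to approximate using ReLU units only.

\begin{proposition}\label{prop:deep}
If $\mu$ has finite variance and $\epsilon\in(0,1)$, then $f_{\bal,\bla}$ is within distance $\epsilon$ of a ReLU network with two hidden layers, of widths $2d$ and at most $C\Lambda\epsilon^{-2}$.
\end{proposition}

\section{Matching approximation by shallow networks}\label{sec:ub}

We now show that \eqref{eq:lb2} has the right order for every $\bla$.

\begin{theorem}\label{thm:ub}
Assume (A2). For all $\bal,\bla\in\R^d$ and $\epsilon\in(0,1)$,
\[
\log N_\epsilon(f_{\bal,\bla})\le CH+C_\epsilon\log d,\qquad \log N^{\relu}_\epsilon(f_{\bal,\bla})\le CH+C_\epsilon\log d+\log\Lambda .
\]
\end{theorem}

The construction starts by factoring out a plane wave. Let $a_\mu+b_\mu x$ be the orthogonal projection of $x_+$ on the affine functions in $L^2(\mu)$, and set
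\begin{equation}\label{eq:h}
h(x)=x_+-a_\mu-b_\mu x,\qquad\Delta=\norm h^2 .
\end{equation}
Then $f=f_{\bal,\bla}$ equals $\omega u$, where $\omega$ is a plane wave of modulus one and frequency $\bal+b_\mu\bla$, and $u(\bx)=\prod_je^{i\lambda_jh(x_j)}$. Write $e^{i\lambda_jh}=\theta_j+\tilde u_j$, with $\theta_j$ constant and $\tilde u_j$ of mean zero. The inequality $\abs{e^{it}-1}\le\abs t$ and dominated convergence give
\begin{equation}\label{eq:small}
\norm{\tilde u_j}^2\le\min(1,\Delta\lambda_j^2),\qquad\tilde u_j/\lambda_j\to ih\ \text{ in $L^2(\mu)$ as }\lambda_j\to0 .
\end{equation}
Expanding the product yields the Hoeffding decomposition
\[
u=\sum_{S\subseteq[d]}u_S,\qquad u_S(\bx)=\prod_{j\notin S}\theta_j\prod_{j\in S}\tilde u_j(x_j),
\]
whose terms are orthogonal. For a family $\cS$ of subsets of $[d]$, let $f_\cS=\omega\sum_{S\in\cS}u_S$. Since $\abs{\theta_j}^2+\norm{\tilde u_j}^2=1$,
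\begin{equation}\label{eq:trunc}
\norm{f-f_\cS}^2=\PP(\bS\notin\cS),
\end{equation}
where $\bS$ contains each $j$ independently with probability $\norm{\tilde u_j}^2$. The next result bounds the cost of each retained set.

\begin{proposition}\label{prop:shallow}
Assume (A2). For every non-empty family $\cS$ and every $\epsilon\in(0,\frac12]$, the function $f_\cS$ is within distance $\epsilon$ of a shallow Fourier network with at most $\abs\cS(e^P/\epsilon)^C$ units, and of a shallow ReLU network with at most $\Lambda\abs\cS(e^P/\epsilon)^C$ units.
\end{proposition}

Theorem~\ref{thm:ub} follows by retaining the $e^{O(H)}\poly(d)$ typical values of $\bS$. The proofs are in Appendix~\ref{app:ub}. Together with Theorem~\ref{thm:lb} and \eqref{eq:PH}, it immediately gives a criterion for separation.

\begin{corollary}
Assume (A1), (A2) and $\Lambda\le\poly(d)$. The following are equivalent:
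\begin{enumerate}
\item[(i)] $H=O(\log d)$;
\item[(ii)] $N_\epsilon(f_{\bal,\bla})\le\poly(d)$ for some $\epsilon\in(0,1)$;
\item[(iii)] $N^\relu_\epsilon(f_{\bal,\bla})\le\poly(d)$ for every fixed $\epsilon\in(0,1)$.
\end{enumerate}
Moreover, for fixed $\epsilon\in(0,1)$, one has $N_\epsilon(f_{\bal,\bla})=e^{\Theta(d)}$ if and only if $P=\Omega(d)$.
\end{corollary}

\begin{example}
Let $\lambda_j=s/\sqrt d$ for all $j$, so that $\norm\bla_2=s$. Then $H=s^2\log(1+d/s^2)$ for $s\le\sqrt d$, and $H=d\log2$ for larger $s$. The width is polynomial exactly when $s=O(1)$, and exponential exactly when $s=\Omega(\sqrt d)$. The hypotheses of \citet{venturi} require $s=\Omega(d^{5/2})$.
\end{example}

\section{Exact rates: a Hoeffding decomposition analysis}\label{sec:exact}

For small frequencies, the construction above is optimal to leading order. Throughout this section we assume (A2) and (A3), so that $\Delta>0$. For even $\mu$ one has $\Delta=\frac14\mathrm{Var}\abs x$. This is $\frac14(1-\frac2\pi)$ for the standard Gaussian and $\frac1{48}$ for the uniform measure on $[-1,1]$. The proofs are in Appendix~\ref{app:exact}.

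\subsection{A coefficient inequality for shallow networks}

Let $\mathcal T$ be the space of functions $\phi'/\rho$, where $\phi\in C_c^\infty(U;\R)$ and $\int\phi\,dx=0$. Its elements are orthogonal to the affine functions. Conversely, a function orthogonal to $\mathcal T$ has zero second distributional derivative on the interval $U$, and so it is affine. Therefore $h$ belongs to the closure of $\mathcal T$ in $L^2(\mu)$. For $\tau\in\mathcal T$, write $\tau_S(\bx)=\prod_{j\in S}\tau(x_j)$.

\begin{proposition}\label{prop:level}
For every $\tau\in\mathcal T$ there is $C_\tau\ge1$, depending only on $\mu$ and $\tau$, such that in every dimension, for all $k\ge0$, $N\ge1$ and square-integrable $g\in\cG_N$,
\[
\sum_{\abs S\le k}\abs{\ip{g,\tau_S}}\le C_\tau^k\sqrt N\,\norm g .
\]
\end{proposition}

Up to the factor $C_\tau^k$, this is the bound that would hold if only $N$ of the coefficients were non-zero. In this sense each unit accounts for about one set $S$, as it does in Proposition~\ref{prop:shallow}.

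\subsection{Super-polynomial widths}

\begin{theorem}\label{thm:sharp}
Assume (A2) and (A3). If $\norm\bla_\infty\to0$ and $H/\log d\to\infty$, then for every $\epsilon\in(0,1)$ and arbitrary $\bal$,
\[
\log N_\epsilon(f_{\bal,\bla})=(\Delta+o(1))\,H .
\]
The same holds for $N_\epsilon^\relu$ if $\Lambda\le\poly(d)$.
\end{theorem}

The leading term does not depend on $\epsilon$, so the error drops from $1-o(1)$ to $o(1)$ as $\log N/H$ crosses $\Delta$. For example, under the uniform measure on $[-1,1]^d$, with $\lambda_j=s/\sqrt d$ and $1\ll s\ll\sqrt d$, the width is $(d/s^2)^{(1+o(1))s^2/48}$.

\subsection{Polynomial widths}

For bounded $s$, the error decreases in steps instead.

\begin{theorem}\label{thm:poisson}
Assume (A2) and (A3). Let $\norm\bla_2\to s<\infty$ and $\norm\bla_\infty=O(d^{-1/2})$. Fix an integer $k\ge0$, and let $N=N(d)$ satisfy $N/d^k\to\infty$ and $N/d^{k+1}\to0$. Then, for arbitrary $\bal$,
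\[
E_N(f_{\bal,\bla})^2\longrightarrow e^{-\Delta s^2}\sum_{l>k}\frac{(\Delta s^2)^l}{l!}.
\]
The same holds for $E_N^\relu$ if $\norm\bal_2=O(1)$.
\end{theorem}

The two estimates behind this theorem are stable under linear combinations of targets, which lets us change the outer activation. Let $Z_d(\bx)=(d\Delta)^{-1/2}\sum_jh(x_j)$. For even $\mu$, this is $\norm\bx_1$ normalized to have mean zero and variance one.

\begin{corollary}\label{cor:link}
Let $\mu$, $k$ and $N$ be as in Theorem~\ref{thm:poisson}. Let $F:\R\to\C$ be Borel and almost everywhere continuous, with $\abs{F(t)}/(1+\abs t)$ bounded. Let $\hat F_l$ be its coefficients in the orthonormal Hermite basis of the standard Gaussian measure. Then both $E_N(F(Z_d))^2$ and $E_N^\relu(F(Z_d))^2$ converge to $\sum_{l>k}\abs{\hat F_l}^2$.
\end{corollary}

\begin{example}
The function $(Z_d)_+$ is $O(1)$-Lipschitz and is a two-hidden-layer ReLU network with $2d+1$ units. Its best squared error tends to $\frac14-\frac1{2\pi}$ when $d\ll N\ll d^2$, and to $\frac14-\frac3{4\pi}$ when $d^2\ll N\ll d^3$.
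\end{example}

\begin{remark}
Two cases remain where we know the order of the log-width but not its leading constant: frequencies that do not tend to zero, and measures that satisfy (A1) and (A2) but not (A3).
\end{remark}

\appendix

\section{Proofs of the depth-separation results}\label{app:lb}

\subsection{Proof of Lemma~\ref{lem:rank}}

Write $g(\bx)=e^{i\bxi^T\bx}\sum_n\sigma_n(\bA_n\bx)$. Let $\mathcal Q$ consist of those $Q$ for which the $N$ polynomials
\[
\bze\in\R^m\mapsto Q\big(-i(\bxi+\bA_n^T\bze)_A\big),\qquad n\in[N],
\]
vanish identically. Each has degree at most $k$, so this imposes at most $N\binom{k+m}m$ linear conditions.

Fix $Q\in\mathcal Q$, $\Phi$, $\bx_{A^c}$ and $n$. Let $\nu$ be the image under $\bx_A\mapsto\bA_n\bx$ of the compactly supported complex measure $e^{i\bxi^T\bx}(Q(\partial)\Phi)(\bx_A)\,d\bx_A$. Integration by parts gives, for all $\bze$,
\[
\int e^{i\bze^T\by}\,d\nu(\by)=Q\big(-i(\bxi+\bA_n^T\bze)_A\big)\int e^{i(\bxi+\bA_n^T\bze)^T\bx}\,\Phi(\bx_A)\,d\bx_A=0 .
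\]
Hence $\nu=0$ and $\int\sigma_n\,d\nu=0$. Summing over $n$ proves the lemma. \qed

\subsection{Proof of Proposition~\ref{prop:tensor}}

We may assume that $g$ is square-integrable. Let $J_j$ be the probes and let $B_j=(I-J_j^*J_j)^{1/2}$, an operator on $L^2(\mu_j)$. For $A\subseteq[d]$, set $V_A=\bigotimes_{j\in A}J_j\otimes\bigotimes_{j\notin A}B_j$. Then $\sum_AV_A^*V_A=\bigotimes_j(J_j^*J_j+B_j^2)=I$, so
\begin{equation}\label{eq:iso}
\norm{u-g}^2=\sum_{A\subseteq[d]}\norm{V_Au-V_Ag}^2 .
\end{equation}
We view $V_Ag$ as a matrix. Its rows are indexed by $(a_j)\in\{0,1\}^A$, or equivalently by $S=\{j:a_j=1\}\subseteq A$. Each row lies in the Hilbert space $\C^{\{0,1\}^A}\otimes L^2(\bigotimes_{j\notin A}\mu_j)$.

\emph{The network.} Before the operators $B_j$ are applied, row $S$ consists of the functions
\[
\bx_{A^c}\mapsto\int g(\bx)\,(Q_S(\partial)\Phi_{\bb})(\bx_A)\,d\bx_A,\qquad\bb\in\{0,1\}^A,
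\]
where $Q_S(\partial)=\bigotimes_{j\in A}L_{j,a_j}$ has order at most $d$ and $\Phi_\bb=\bigotimes_{j\in A}\chi_{j,b_j}$. By Lemma~\ref{lem:rank}, the combination of the rows with coefficients $(c_S)$ vanishes whenever $\sum_Sc_SQ_S\in\mathcal Q$. Such $(c_S)$ form a subspace of codimension at most $N'$. Applying the $B_j$ preserves linear relations between rows, so $V_Ag$ has rank at most $N'$.

\emph{The target.} Each $J_ju_j$ is diagonal and $\norm{B_ju_j}^2=1-s_j-q_j$. So the rows of $V_Au$ are orthogonal, and its squared singular values are
\[
\pi(A,S)=\prod_{j\notin A}(1-s_j-q_j)\prod_{j\in A\setminus S}s_j\prod_{j\in S}q_j,\qquad S\subseteq A .
\]
These numbers form a probability distribution on pairs $(A,S)$, under which $S$ has the law of $\bS$.

By the theorem of \citet{eckart}, the squared Frobenius distance of a matrix from those of rank at most $N'$ is the sum of its squared singular values after the $N'$ largest. Thus \eqref{eq:iso} gives $\norm{u-g}^2\ge1-\sum_A\Sigma_A$, where $\Sigma_A$ is the sum of the $N'$ largest values of $\pi(A,\cdot)$.

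Since $q_j\le s_j$, we have $\Sigma_A\le N'\pi(A,\emptyset)$. Also $\sum_A\pi(A,\emptyset)=\prod_j(1-q_j)$, and the first inequality follows. For the second, let $\pi(A)=\sum_S\pi(A,S)$. Whenever $\pi(A,S)>0$,
\[
\pi(A,S)\le\pi(A)\prod_{j\in S}\frac{q_j}{s_j+q_j}=\pi(A)e^{-W(S)} .
\]
Hence $\Sigma_A\le\sum_{S:W(S)<T}\pi(A,S)+N'\pi(A)e^{-T}$, and it remains to sum over $A$. \qed

\subsection{Typical sets}

\begin{lemma}\label{lem:typ}
\leavevmode
\begin{enumerate}
\item[(a)] At most $e^{T+P}$ sets $S\subseteq[d]$ satisfy $\ell(S)\le T$.
\item[(b)] Let $\bS$ contain each $j$ independently, with probability at most $Kp_j$. For $\delta,\eta>0$ there is $C'$, depending only on $K,\delta,\eta$, such that
\[
\PP\big(\abs{\ell(\bS)-\E\ell(\bS)}>\delta H+C'\log d\big)\le\eta .
\]
\item[(c)] If $H/\log d\to\infty$, then $P\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
The number of sets in (a) is at most $e^T\sum_Se^{-\ell(S)}=e^T\prod_j(1+e^{-\ell_j})$, and $e^{-\ell_j}\le p_j$.

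If $p_j\ge d^{-2}$, then $\ell_j\le3\log d$. Otherwise, $\log(1+y)\le4y^{1/4}$ gives $p_j\ell_j^2\le16\sqrt{p_j}\le16/d$. Therefore
\[
\sum_jp_j\ell_j^2\le3H\log d+16 .
\]
The variance of $\ell(\bS)$ is at most $K$ times this sum. Part (b) follows from Chebyshev's inequality, since $\sqrt{K(3H\log d+16)/\eta}\le\delta H+C'\log d$. Finally, the Cauchy--Schwarz inequality gives $H^2\le P(3H\log d+16)$, which implies (c).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb}}\label{app:thm}

Multiplying the target and the network by $e^{-i\bal^T\bx}$ reduces the problem to approximating $\prod_je^{i\lambda_j(x_j)_+}$ by elements of $\cG_{N,m}$.

By (A1) there are smooth probability densities $\beta_-$ and $\beta_+$ with compact supports in $U\cap(-\infty,0)$ and $U\cap(0,\infty)$. For $u(x)=e^{i\lambda x_+}$, take
\[
\chi_0=\beta_-,\qquad\chi_1=e^{-i\lambda x}\beta_+-\beta_-,\qquad L_0=\sqrt\kappa,\qquad L_1=\frac{\sqrt\kappa}{\max(1,\abs\lambda)}\,\frac d{dx}.
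\]
The four functions $L_a\chi_b$ are bounded by $C\sqrt\kappa$, uniformly in $\lambda$. They are supported in a fixed compact subset of $U$, on which $\mu$ dominates a positive multiple of the Lebesgue measure. So $\norm{Jv}_F\le\norm v$ for all $v$ if $\kappa\in(0,1)$ is small enough, independently of $\lambda$. Since $u=1$ on the support of $\beta_-$ and $u=e^{i\lambda x}$ on that of $\beta_+$,
\[
\int u\chi_0=1,\qquad\int u\chi_1=0,\qquad\int u\chi_0'=0,\qquad\int u\chi_1'=-i\lambda .
\]
Thus $J$ is a probe with values $\kappa$ and $\kappa\min(1,\lambda^2)$.

The first inequality of Proposition~\ref{prop:tensor} now gives \eqref{eq:lb1} and its version for $\cF_{N,m}$. In the second inequality, $W(\bS)=\ell(\bS)$ has mean $\kappa H$. Let $\eta=(1-\epsilon^2)/2$. By Lemma~\ref{lem:typ}(b), $\PP(\ell(\bS)\ge T)\ge1-\eta$ for $T=\frac\kappa2H-C_\epsilon\log d$. So $E_N\le\epsilon$ forces $N(d+1)e^{-T}\ge\eta$, which gives \eqref{eq:lb2}. \qed

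\subsection{Proof of Corollary~\ref{cor:ext}}

(a) Let $\rho$ be the density and fix $\delta\in(0,\frac12)$. Choose a smooth $\phi_+$, compactly supported in $\{x>0:\rho(x)>0\}$, with $0\le\phi_+\le(1-\delta)\sqrt2\rho$ and $\int\phi_+\ge(1-2\delta)/\sqrt2$. Set $\phi_-(x)=\phi_+(-x)$ and
\[
\chi_0=\phi_-,\qquad\chi_1=e^{-i\lambda x}\phi_+,\qquad L_1=\frac i\lambda\frac d{dx},\qquad L_0=1-L_1 .
\]
Then $L_a\chi_b-\mathbf 1_{a=b}\chi_b$ equals $\pm i\phi_-'/\lambda$ for $b=0$, and $\pm ie^{-i\lambda x}\phi_+'/\lambda$ for $b=1$. These terms integrate to zero against $u=e^{i\lambda x_+}$, so $Ju$ is $\int\phi_+$ times the identity matrix. The functions $\chi_b/\rho$ have disjoint supports and norms at most $1-\delta$, so $\norm{Jv}_F\le(1-\delta+O(1/\abs\lambda))\norm v$. For large $\abs\lambda$ we thus have a probe with $s=q\ge\frac12-2\delta$. Apply Proposition~\ref{prop:tensor} and let $\delta\to0$.

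(b) Consider the functionals $\chi\mapsto\int u\chi$ and $\chi\mapsto\int u\chi'$ on $C_c^\infty(U;\C)$. The first is non-zero. If they are linearly dependent, then $u'=zu$ in the sense of distributions on the interval $U$, and so $u=ce^{zx}$. Otherwise, choose $\chi_0,\chi_1$ dual to them. With $L_0=\sqrt q$, $L_1=\sqrt q\,\frac d{dx}$ and $q$ small, we obtain a probe with both values equal to $q$.

(c) Note that $d'\le d$. The matrix $\bW^+=\bW^T(\bW\bW^T)^{-1}$ has operator norm at most $1/\varsigma$. We can therefore write $\bx=\by+\varsigma\bW^+\bz$, with $\bz$ a standard Gaussian vector in $\R^{d'}$ and $\by$ an independent centred Gaussian vector. Put $\mathbf t=\bW\by$.

Given $\by$, the coordinates of $\bx'=\bW\bx+\bb$ are independent with laws $\mathcal N(t_j+b_j,\varsigma^2)$, and $\bx$ is an affine function of $\bx'$. If $\abs{t_j}\le3$, the density of $x_j'$ is bounded below on $[-1,1]$ in terms of $\varsigma$. Section~\ref{app:thm} then gives a probe with $q_j=\kappa p_j$, where $\kappa\in(0,1)$ depends only on $\varsigma$. For the other $j$ we use the zero probe.

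The covariance of $\mathbf t$ is at most $\bI$. By Jensen's inequality, comparison with a standard Gaussian vector gives
\[
\E\exp\Big(\frac14\sum_jp_jt_j^2\Big)\le\prod_j(1-p_j/2)^{-1/2}\le e^{P/2}.
\]
So $\sum_jp_jt_j^2\le4P$ with probability at least $1-e^{-P/2}$. On this event $\sum_{j:\abs{t_j}\le3}p_j\ge P/2$, and by Proposition~\ref{prop:tensor} the conditional squared error is at least $1-N(d+1)e^{-\kappa P/2}$. Averaging over $\by$ proves the claim with $\kappa'=\kappa/2$. \qed

\subsection{Proof of Proposition~\ref{prop:deep}}

\begin{lemma}\label{lem:relu}
Let $Y_1,\dots,Y_n$ be real random variables with variances at most $R^2$, where $R\ge1$. Let $c_1,\dots,c_n\in\C$ and let $M\ge1$ be an integer. Some linear combination of at most $3nM$ variables of the form $(Y_\nu-b)_+$, $b\in\R$, has squared $L^2$ distance at most $CR\sum_\nu\abs{c_\nu}^2/M$ from $\sum_\nu c_\nu e^{iY_\nu}$.
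\end{lemma}

\begin{proof}
Changing phases and biases, we may assume that $\E Y_\nu=0$. The hat function $w(t)=(t+1)_+-2t_++(t-1)_+$ satisfies $\int e^{ib}w(t-b)\,db=c_0e^{it}$, with $c_0=2(1-\cos1)$. Draw $b$ from the Cauchy density $\varrho(b)=R/(\pi(R^2+b^2))$, and set $G(t)=e^{ib}w(t-b)/(c_0\varrho(b))$. Then
\[
\E_bG(t)=e^{it},\qquad\E_b\abs{G(t)}^2\le C(R^2+t^2)/R .
\]
Replace each $e^{iY_\nu}$ by the average of $M$ copies of $G(Y_\nu)$, with all biases drawn independently. The errors are centred, so the expected squared distance is at most $CR\sum_\nu\abs{c_\nu}^2/M$. Some draw satisfies this bound.
\end{proof}

The phase $Y=\bal^T\bx+\bla^T\bx_+$ is a linear combination of the $2d$ units $(\pm x_j)_+$. By independence, its variance is at most $C\Lambda^2$. The proposition is Lemma~\ref{lem:relu} with $n=1$. \qed

\section{Proofs of the shallow upper bounds}\label{app:ub}

\subsection{A univariate expansion}

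\begin{lemma}\label{lem:1d}
Assume (A2). There is $K\ge2$, depending only on $\mu$, such that $\tilde u_j=\sum_{n\ge1}D_{j,n}$ in $L^2(\mu)$, where $D_{j,n}$ has mean zero and $\norm{D_{j,n}}\le K\sqrt{p_j}\,2^{-n}$. Moreover, $D_{j,n}(x)=\sum_\nu c_\nu e^{i\xi_\nu x}$ with at most $K^n$ terms, $\sum_\nu\abs{c_\nu}\le\sqrt{p_j}K^n$ and $\abs{\xi_\nu}\le(1+\abs{\lambda_j})K^n$.
\end{lemma}

\begin{proof}
We drop the index $j$ and assume $\lambda\neq0$. Let $R\ge1$, and let $\psi:\R\to\C$ be $L$-Lipschitz with $\abs\psi\le B$ on $[-R,R]$. Extend $\psi|_{[-R,R]}$ by reflection to a $4R$-periodic function, and let $\psi_M$ be its Fej\'er mean of order $M$. It has at most $2M+1$ terms, with coefficients bounded by $B$ and frequencies bounded by $2M$. It is bounded by $B$ on $\R$ and is within $CLR/\sqrt M$ of $\psi$ on $[-R,R]$. Hence
\[
\norm{\psi-\psi_M}\le CLR/\sqrt M+\norm{(\abs\psi+B)\mathbf 1_{\abs x>R}} .
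\]

If $\abs\lambda\le1$, take $\psi=(e^{i\lambda h}-1)/\lambda$. Then $L\le C$, $\abs{\psi(x)}\le C(1+\abs x)$ and $B\le CR$, so the last term above is at most $CR^{-\gamma/2}$ by (A2). We approximate $e^{i\lambda h}-1$ by $Q=\lambda\psi_M$.

If $\abs\lambda>1$, take $\psi=\min(1,Rx_+)$. Then $L=R$ and $B=1$, and (A2) gives $\norm{\psi-\mathbf 1_{x>0}}\le CR^{-\gamma/2}$. We obtain $Q$ by replacing the indicator by $\psi_M$ in
\[
e^{i\lambda h(x)}=e^{-i\lambda(a_\mu+b_\mu x)}\big(1+(e^{i\lambda x}-1)\mathbf 1_{x>0}\big).
\]

In both cases the error is at most $C\sqrt p\,(R^2/\sqrt M+R^{-\gamma/2})$. Centring is a contraction, so $Q-\int Q\,d\mu$ approximates $\tilde u$ at least as well. Take $R=C_12^{2n/\gamma}$ and $M=\lceil C_14^nR^4\rceil$, with $C_1$ large, and call the centred sum $Q_n$. Then $\norm{\tilde u-Q_n}\le\sqrt p\,2^{-n}$. The sum $Q_n$ has at most $CM$ terms, coefficients bounded by $C\sqrt pR$, and frequencies bounded by $C(\abs\lambda+M)$. Set $Q_0=0$ and $D_n=Q_n-Q_{n-1}$. The claims follow for $K$ large, using \eqref{eq:small} to bound $\norm{D_1}$.
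\end{proof}

\subsection{Proof of Proposition~\ref{prop:shallow}}

Let $T$ be the least integer with $2^{-T}e^{9K^2P}\le\epsilon^2/4$, so that $2^T\le(e^P/\epsilon)^C$. For $S\in\cS$, expand
\[
u_S(\bx)=\prod_{j\notin S}\theta_j\sum_{\mathbf n\in\{1,2,\dots\}^S}\ \prod_{j\in S}D_{j,n_j}(x_j),
\]
and keep the terms with $\abs{\mathbf n}=\sum_jn_j\le T$. Since $\sum_{n\ge1}2^{-n/2}<3$, the discarded part has norm at most
\[
\prod_{j\in S}(K\sqrt{p_j})\sum_{\abs{\mathbf n}>T}2^{-\abs{\mathbf n}}\le2^{-T/2}\prod_{j\in S}(3K\sqrt{p_j}).
\]
This part depends only on $\bx_S$ and has mean zero in each of these variables. The discarded parts for different $S$ are therefore orthogonal, and their sum has squared norm at most $2^{-T}\prod_j(1+9K^2p_j)\le\epsilon^2/4$.

For each $S$ we keep $\binom T{\abs S}\le2^T$ multi-indices, and each contributes at most $K^T$ plane waves. After multiplication by $\omega$, we obtain a Fourier network with at most $\abs\cS(2K)^T$ units within distance $\epsilon/2$ of $f_\cS$. This proves the first claim.

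We do not merge units of equal frequency. The moduli of the coefficients coming from $S$ sum to at most $(2K)^T\prod_{j\in S}\sqrt{p_j}$. So the squared moduli of all coefficients sum to at most $(2K)^{2T}e^P$. Each frequency $\bxi$ satisfies
\[
\norm\bxi_2\le\norm{\bal+b_\mu\bla}_2+T\Lambda K^T\le C\Lambda(2K)^T,
\]
and $\bxi^T\bx$ has variance at most $C\norm\bxi_2^2$. Lemma~\ref{lem:relu}, with $M=\lceil C\Lambda(2K)^{3T}e^P\epsilon^{-2}\rceil$, gives a ReLU network of the stated size within distance $\epsilon/2$ of the Fourier network. \qed

\subsection{Proof of Theorem~\ref{thm:ub}}

By \eqref{eq:small}, $\norm{\tilde u_j}^2\le K_0p_j$ with $K_0=\max(1,\Delta)$. Let
\[
\cS=\{S:\ell(S)\le(K_0+1)H+C_\epsilon\log d\}.
\]
For $C_\epsilon$ large, \eqref{eq:trunc} and Lemma~\ref{lem:typ}(b) give $\norm{f-f_\cS}\le\epsilon/2$. Apply Proposition~\ref{prop:shallow} with accuracy $\epsilon/2$, bound $\abs\cS$ by Lemma~\ref{lem:typ}(a), and use $P\le H/\log2$. \qed

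\section{Proofs of the exact rates}\label{app:exact}

\subsection{Proof of Proposition~\ref{prop:level}}

Let $\tau=\phi'/\rho$. Choose a non-negative $\chi\in C_c^\infty(U)$ which is positive on the support of $\phi$ and has $\int\chi^2=1$. Choose $c>0$ with $c\abs\phi\le\chi^2/2$, and $\eta\in(0,1)$ with $\eta\chi^2\le\rho$ a.e. The functions $\beta_{\pm1}=\chi^2\pm c\phi$ are smooth probability densities. They satisfy $\beta_{\pm1}\ge\chi^2/2$, and $\abs{\beta_{\pm1}'}$ is bounded by a multiple of $\chi$. Hence
\[
I=\max_{t=\pm1}\int_{\{\chi>0\}}\frac{(\beta_t')^2}{\beta_t}\,dx<\infty .
\]

\emph{A mixture representation.} Draw independent pairs $(t_j,x_j)$ as follows. The label $t_j$ equals $1$, $-1$ or $0$ with probabilities $\eta/2$, $\eta/2$ and $1-\eta$. Given $t_j=\pm1$, the variable $x_j$ has density $\beta_{t_j}$. Given $t_j=0$, it has density $(\rho-\eta\chi^2)/(1-\eta)$. Then $x_j$ has law $\mu$. Set $y_j=\beta_{t_j}'(x_j)/\beta_{t_j}(x_j)$ if $t_j\ne0$, and $y_j=0$ otherwise. We have
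\[
\E[t_jy_j\mid x_j]=\frac\eta2\,\frac{\beta_1'(x_j)-\beta_{-1}'(x_j)}{\rho(x_j)}=\eta c\,\tau(x_j).
\]
Writing $t_S$ and $y_S$ for products over $S$, we get for $\abs S=l$
\begin{equation}\label{eq:mix}
\ip{g,\tau_S}=(\eta c)^{-l}\,\E[g(\bx)\,y_St_S].
\end{equation}

\emph{A matrix of low rank.} Condition on $A=\{j:t_j\ne0\}$ and on $\bx_{A^c}$, and write $\E'$ for the conditional expectation. The vector $\mathbf t=(t_j)_{j\in A}$ is then uniform on $\{\pm1\}^A$, and $t_S=0$ unless $S\subseteq A$. For $S,S'\subseteq A$ of size $l$, define
\[
G_S(\mathbf t)=\E'[g\,y_S\mid\mathbf t]=\int g(\bx)\,\Big(\prod_{j\in S}\partial_j\Big)\prod_{j\in A}\beta_{t_j}(x_j)\,d\bx_A,\qquad M_{S,S'}=\E'[G_S(\mathbf t)\,t_{S'}].
\]
By Lemma~\ref{lem:rank}, the functions $G_S$ span a space of dimension at most $N(l+1)$. So the matrix $M$ has rank at most $N(l+1)$.

Given $\mathbf t$, the $y_j$ with $j\in A$ are independent and centred, with variances at most $I$. The $y_S$ are then orthogonal, with squared norms at most $I^l$. Bessel's inequality, first for the $t_{S'}$ and then for the $y_S$, gives
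\[
\norm M_F^2\le\E'\sum_S\abs{G_S(\mathbf t)}^2\le I^l\,\E'\abs g^2 .
\]
The sum of the moduli of the diagonal entries of $M$ is at most its nuclear norm, and hence at most $\sqrt{\mathrm{rank}\,M}\,\norm M_F$. Thus
\[
\sum_{\abs S=l}\abs{\E'[g\,y_St_S]}=\sum_S\abs{M_{S,S}}\le\big(N(l+1)I^l\,\E'\abs g^2\big)^{1/2}.
\]
Taking expectations and using \eqref{eq:mix}, we obtain
\[
\sum_{\abs S=l}\abs{\ip{g,\tau_S}}\le\sqrt{l+1}\,\Big(\frac{\sqrt I}{\eta c}\Big)^l\sqrt N\,\norm g .
\]
Summing over $l\le k$ proves the proposition. \qed

\subsection{A refined decomposition}\label{app:refined}

Both theorems use the following construction, which requires only $\norm\bla_\infty\to0$. Fix $\delta\in(0,\frac17)$. Since $h$ is in the closure of $\mathcal T$, we can fix $\tau\in\mathcal T$ with $\norm\tau=1$ and $\ip{h,\tau}^2>(1-\delta)\Delta$. Write $\tilde u_j=c_j\tau+r_j$ with $r_j\perp\tau$. By \eqref{eq:small}, for large $d$ and all $j$,
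\begin{equation}\label{eq:cr}
(1-\delta)\Delta p_j\le\abs{c_j}^2\le\Delta p_j,\qquad\norm{r_j}^2\le\delta\Delta p_j .
\end{equation}
The functions $\theta_j$, $c_j\tau$ and $r_j$ are orthogonal, and their squared norms sum to one. Hence $u$ is the orthogonal sum, over disjoint $S,R\subseteq[d]$, of
\[
u_{S,R}=\Big(\prod_{j\notin S\cup R}\theta_j\Big)\,c_S\,\tau_S\,r_R,\qquad c_S=\prod_{j\in S}c_j,\quad r_R(\bx)=\prod_{j\in R}r_j(x_j).
\]
The numbers $\norm{u_{S,R}}^2$ are the law of a random pair in which each $j$ independently joins $S$ with probability $\abs{c_j}^2$ and joins $R$ with probability $\norm{r_j}^2$.

\subsection{Proof of Theorem~\ref{thm:sharp}}

Since $\min_j\ell_j\to\infty$, we have $P=o(H)$. By Lemma~\ref{lem:typ}(c), $P\to\infty$.

\emph{Upper bound.} Fix $\delta>0$ and let $\cS=\{S:\ell(S)\le(1+\delta)\Delta H\}$. For large $d$ we have $\norm{\tilde u_j}^2\le\Delta p_j$, so \eqref{eq:trunc} and Lemma~\ref{lem:typ}(b) give $\norm{f-f_\cS}\to0$. By Proposition~\ref{prop:shallow} and Lemma~\ref{lem:typ}(a),
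\[
\log N_\epsilon(f)\le(1+\delta)\Delta H+CP+C_\epsilon=(1+\delta+o(1))\Delta H .
\]
For ReLU networks there is an additional term $\log\Lambda=o(H)$.

\emph{Lower bound.} With the notation of Section~\ref{app:refined}, call $(S,R)$ typical if
\[
\abs S\le2\Delta P,\qquad\ell(S)\ge(1-2\delta)\Delta H,\qquad\ell(R)\le2\delta\Delta H .
\]
The mean and the variance of $\abs S$ are at most $\Delta P$, so the first condition holds with probability tending to one. So do the other two, by \eqref{eq:cr} and Lemma~\ref{lem:typ}(b). The sum $u^*$ of the typical $u_{S,R}$ therefore satisfies $\norm{u-u^*}\to0$.

Let $g\in\cG_N$ be square-integrable, and fix $R$. For each $\bx_R$, the function $g(\bx_R,\cdot)$ belongs to $\cG_N$ in the remaining variables. Proposition~\ref{prop:level}, the Cauchy--Schwarz inequality and $\norm{r_R}\le1$ give
\[
\sum_{\substack{S\subseteq R^c\\\abs S\le2\Delta P}}\abs{\ip{g,\tau_Sr_R}}\le C_\tau^{2\Delta P}\sqrt N\;\E_{\bx_R}\big[\abs{r_R}\,\norm{g(\bx_R,\cdot)}\big]\le C_\tau^{2\Delta P}\sqrt N\,\norm g .
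\]
By Lemma~\ref{lem:typ}(a), at most $e^{2\delta\Delta H+P}$ sets $R$ occur in typical pairs. Since $p_j\le2e^{-\ell_j}$, we also have $\abs{c_S}^2\le(2\Delta)^{\abs S}e^{-\ell(S)}$. Combining the three estimates,
\[
\abs{\ip{g,u^*}}\le\sqrt N\,\norm g\,\exp\Big(-\frac{1-6\delta}2\,\Delta H+O(P)\Big),
\]
where the implied constant depends only on $\mu$ and $\tau$.

If $\log N\le(1-7\delta)\Delta H$, the right-hand side is $o(1)\norm g$, uniformly in $g$. Then $\abs{\ip{g,u}}\le o(1)\norm g$, and so $\norm{u-g}^2\ge1-o(1)$. As $f=\omega u$ and $\bar\omega\cF_N\subseteq\cG_N$, it follows that $E_N(f)\to1$. Letting $\delta\to0$ in both bounds concludes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:poisson}}

Here $P$ is bounded. Let $\cS=\{S:\abs S\le k\}$, and split $f$ into the orthogonal parts $f^\le=f_\cS$ and $f^>=f-f_\cS$. We prove two claims:
\begin{enumerate}
\item[(I)] If $N/d^k\to\infty$, then $E_N(f^\le)\to0$. If also $\norm\bal_2=O(1)$, then $E_N^\relu(f^\le)\to0$.
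\item[(II)] If $N/d^{k+1}\to0$, then $\abs{\ip{g,f^>}}\le o(1)\norm g$, uniformly over square-integrable $g\in\cF_N$.
\end{enumerate}
Claim (I) follows from Proposition~\ref{prop:shallow}, since $\abs\cS\le(d+1)^k$.

For (II), use Section~\ref{app:refined} to write $\bar\omega f^>=\sum_{\abs S+\abs R>k}u_{S,R}$, and fix an integer $L>k$. By \eqref{eq:cr} and Markov's inequality, the terms with $R\ne\emptyset$ or $\abs S>L$ have total squared norm at most $(\delta+1/L)\Delta P$. The remaining terms have $k<\abs S\le L$, so $\abs{c_S}\le(\sqrt\Delta\norm\bla_\infty)^{k+1}$ for large $d$. Proposition~\ref{prop:level}, applied to $\bar\omega g$, gives
\[
\abs{\ip{g,f^>}}\le\Big(\sqrt{(\delta+1/L)\Delta P}+C_\tau^L\sqrt N\,(\sqrt\Delta\norm\bla_\infty)^{k+1}\Big)\norm g .
\]
The second term in the parentheses is $O(\sqrt{N/d^{k+1}})$. Letting first $d\to\infty$, and then $\delta\to0$ and $L\to\infty$, proves (II).

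In the definition of $E_N(f)$ we may restrict to $\norm g\le2\norm f$. For such $g$, orthogonality and (II) give
\[
\norm{f-g}^2\ge\norm{f^>}^2-2\abs{\ip{g,f^>}}=\norm{f^>}^2-o(1).
\]
Together with (I), this shows that
\begin{equation}\label{eq:limit}
E_N(f)^2=\norm{f^>}^2+o(1),
\end{equation}
and likewise for $E_N^\relu$ when $\norm\bal_2=O(1)$. Finally, $\norm{f^>}^2=\PP(\abs\bS>k)$ by \eqref{eq:trunc}. By \eqref{eq:small}, the inclusion probabilities of $\bS$ tend to zero uniformly and their sum tends to $\Delta s^2$. So $\abs\bS$ converges in law to a Poisson variable of mean $\Delta s^2$. \qed

\subsection{Proof of Corollary~\ref{cor:link}}

For fixed $t\in\R$, the function $f_t=e^{itZ_d}$ is a constant multiple of $f_{\bal,\bla}$, with $\lambda_j=t/\sqrt{d\Delta}$ and $\bal=-b_\mu\bla$. In this case $\omega$ is constant. So $f_t^\le=\Pi f_t$, where $\Pi$ is the orthogonal projection on the sums of functions of at most $k$ coordinates.

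Let $G$ be a finite linear combination of functions $z\mapsto e^{itz}$. Claims (I) and (II) pass to finite linear combinations, where for (I) the $N$ units are shared equally among the terms. Hence \eqref{eq:limit} holds for $f=G(Z_d)$ and $f^>=f-\Pi f$, for both classes of networks.

Write $\theta^{(t)}$ and $\tilde u^{(t)}$ for the mean and the centred part of one factor of $f_t$. Then $d\ip{\tilde u^{(t)},\tilde u^{(t')}}\to tt'$ by \eqref{eq:small}, and $(\theta^{(t)})^d\to e^{-t^2/2}$ by the central limit theorem. Therefore
\[
\ip{\Pi f_t,\Pi f_{t'}}=\sum_{l\le k}\binom dl\ip{\tilde u^{(t)},\tilde u^{(t')}}^l\big(\theta^{(t)}\overline{\theta^{(t')}}\big)^{d-l}\longrightarrow e^{-(t^2+t'^2)/2}\sum_{l\le k}\frac{(tt')^l}{l!}.
\]
The $l$-th Hermite coefficient of $z\mapsto e^{itz}$ is $e^{-t^2/2}(it)^l/\sqrt{l!}$, so $\norm{\Pi G(Z_d)}^2\to\sum_{l\le k}\abs{\hat G_l}^2$. Also $\norm{G(Z_d)}^2\to\sum_l\abs{\hat G_l}^2$ by the central limit theorem. This proves the corollary for $G$.

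Such functions $G$ are dense in $L^2$ of the standard Gaussian measure. The variables $Z_d^2$ are uniformly integrable, since $Z_d$ converges in law to a standard Gaussian and $\E Z_d^2=1$. By the assumptions on $F$, the norm $\norm{F(Z_d)-G(Z_d)}$ thus converges to the Gaussian $L^2$ distance between $F$ and $G$. The errors $E_N$ and $E_N^\relu$, and the quantity $(\sum_{l>k}\abs{\hat F_l}^2)^{1/2}$, are $1$-Lipschitz for the respective $L^2$ norms. Letting $G\to F$ completes the proof. \qed

\end{document}
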